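# Sample Size for Groupwise Compatibility in High-Dimensional Additive Models with Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bounds for the multi-resolution group Lasso (MR-GL) rest on an empirical groupwise compatibility condition. For bounded random designs with $p$ covariates, this condition is known to follow from its population version when $n$ exceeds $s\log p$ by a power of $\log n$, where $s$ is the total dimension of the active groups. Since each group already has dimension at least $\log p$, the cost of variable selection is paid twice. We show that the need for the second payment is decided by the order of independence among the covariates. Apart from a term due to the finest resolution, and up to powers of $\log s$, the necessary and sufficient sample size is $s\min(\log p,\sqrt s)$ under pairwise independence, $s\sqrt{\log p}$ under three-wise independence, and $s$ under four-wise or full independence. Below the first two thresholds the MR-GL itself can lose half of a fixed signal of any strength. We also determine the sample size for the groupwise restricted eigenvalue condition, which can be polynomially larger even for independent covariates.

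## 1 Introduction

The additive model (AM) avoids the curse of dimensionality by writing the regression function as a sum of univariate components (Stone, 1985),
$$
y_i=f^*(x_{i,1},\ldots,x_{i,p})+\varepsilon_i,\qquad f^*=\sum_{j=1}^p f_j^*(x_j),\qquad i=1,\ldots,n. \tag{1}
$$
When $p$ is large and only $s_0$ components are nonzero, $f^*$ is usually estimated by penalized least squares. Fast rates then depend on a compatibility or restricted eigenvalue (RE) condition on the sample. For random designs, this condition must be deduced from assumptions on the population.

Meier, van de Geer and Bühlmann (2009) made this deduction under a growth restriction on $s_0$. Koltchinskii and Yuan (2010) assumed a uniform bound on $f^*$. Raskutti, Wainwright and Yu (2012) assumed independent covariates and constrained the components to known balls. The conditions of Suzuki and Sugiyama (2013) entail $s_0\log p\lesssim\sqrt n$, and those of Tan and Zhang (2019) entail $s_0^2\log p\ll n$.

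The closest work is Yao and Zhang (2020). Their MR-GL expands each component in a bounded basis, groups the coefficients by resolution, and applies the group Lasso. It adapts to both sparsity and smoothness. Extending the analysis of Rudelson and Vershynin (2008), they proved that population groupwise compatibility passes to the sample when
$$
n\gg s(\log s)^2(\log n)\log(np),\qquad n\gg d\log(np). \tag{2}
$$
Here $d$ is the number of basis functions per covariate and $s$ is the total dimension of the active groups. For ordinary sparsity, Haviv and Regev (2016) and Brugiapaglia et al. (2021) save one logarithm in such bounds, but the product $s\log p$ remains.

This product is puzzling. For Gaussian designs, $\log p$ multiplies the number of active groups rather than their total dimension (Huang and Zhang, 2010; Rao, Recht and Nowak, 2011). The smallest groups of the MR-GL have dimension of order $\log p$, so the Gaussian analogy suggests that $n\gtrsim s$ is enough. The difference is polynomial in $n$ whenever the selection term $s_0(\log p)/n$ dominates the smoothing term $s_0n^{-2\alpha/(2\alpha+1)}$ in the error rate.

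We therefore ask how much independence is needed to remove the factor $\log p$. Pairwise independence is a natural guess. It makes the population Gram matrix the identity, and in lower dimension it decouples the AM into independent experiments (Jirak, Meister and Rohde, 2026). The guess is wrong. For the groups of the MR-GL, the worst-case sample sizes are as follows, up to powers of $\log s$.

| Covariates | Sample size for compatibility |
|---|---|
| pairwise independent | $s\min(\log p,\sqrt s)+d\log p$ |
| three-wise independent | $s\sqrt{\log p}+d\log p$ |
| four-wise or fully independent | $s+d\log p$ |

For the RE condition, $\sqrt{sd}\,\log p$ must be added in each row. Thus, both conditions in (2) are essentially necessary in general, while the first can be greatly weakened under slightly more independence. We do not determine the powers of $\log s$, so the results are sharp in exponent when $\log p$ is a power of $n$.

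The small-ball method (Koltchinskii and Mendelson, 2015; Lecué and Mendelson, 2017) does not directly give these thresholds, because a function in the model can live on an event of probability $1/d$ or $1/s$. We instead compare empirical and population level sets one height at a time. Level decompositions were used for restricted isometries by Bourgain (2014) and Haviv and Regev (2016). Our comparison combines Maurey sampling, as in the margin bound of Schapire et al. (1998), with Gaussian PAC-Bayesian smoothing (Langford and Shawe-Taylor, 2002; Oliveira, 2016). The additional device is to let the random approximation test its own variance at each point. That variance then has to be controlled only in the population, where pairwise independence suffices.

**Notation:** The covariate vectors are iid with law $P$ and empirical law $P_n$. We write $\|f\|_{L_2}^2=\int f^2dP$, $\|f\|_{2,n}^2=\int f^2dP_n$ and $\|v\|_{2,n}=\|v\|_2/\sqrt n$ for $v\in\mathbb R^n$. The covariates are $r$-wise independent if any $r$ of them are independent under $P$. Constants $c,C$ may change between occurrences.

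## 2 Multi-resolution design

We first describe the groups and then the design conditions to be studied.

### 2.1 Group structure

Fix integers $0\le k_*\le k^*$ and $p\ge2$. A group is a pair $g=(j,k)$ with $j\le p$ and $k_*\le k\le k^*$. Its dimension is $d_g=2^{(k-1)\vee k_*}$. Put
$$
d_0=2^{k_*},\qquad d=2^{k^*},\qquad K=k^*-k_*+1,\qquad L=\log(2pK).
$$
The case $k_*=k^*$ is the ordinary group Lasso with equal group sizes.

Group $g=(j,k)$ carries a vector $u_g(x_j)\in\mathbb R^{d_g}$ of basis functions. Throughout, the $d$ basis functions of each covariate are centered and orthonormal under $P$, and bounded in absolute value by $L_0\ge1$. For uniform marginals, the nonconstant trigonometric and Walsh functions qualify.

For $b=(b_g)$, let
$$
f_g=b_g^\top u_g,\qquad f_j=\sum_kf_{j,k},\qquad f_b=\sum_jf_j .
$$
Let $U$ be the design matrix, so that $Ub$ lists the sample values of $f_b$. Pairwise independence gives $\|f_b\|_{L_2}=\|b\|_2$.

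### 2.2 Compatibility and restricted eigenvalue

For a set $S$ of groups, define
$$
d_S=\sum_{g\in S}d_g,\qquad \mathrm{pen}_S(b)=\sum_{g\in S}d_g^{1/2}\|b_g\|_2 .
$$
We drop the subscript of $\mathrm{pen}$ when $S$ contains all groups. Note that $\|f_b\|_\infty\le L_0\,\mathrm{pen}(b)$. For nonempty $S$, the groupwise compatibility coefficient (Bühlmann and van de Geer, 2011) and the groupwise RE are
$$
\kappa(\xi,S)=\inf_b\frac{d_S^{1/2}\|Ub\|_{2,n}}{\mathrm{pen}_S(b)},\qquad
\mathrm{RE}(\xi,S)=\inf_b\frac{\|Ub\|_{2,n}}{\|b\|_2},
$$
with infima over $b\ne0$ in the cone $\mathrm{pen}_{S^c}(b)\le\xi\,\mathrm{pen}_S(b)$. Under pairwise independence, both population versions equal one.

The critical sample sizes are expressed through
$$
m_2(s)=\min\Big(s,\frac{s^{3/2}}{d_0}\Big),\qquad m_3(s)=\frac{s}{\sqrt{d_0}},\qquad m_4(s)=\frac{s}{d_0},
$$
$$
N_r=s+\{d+m_r(s)\}L,\qquad N_r'=N_r+\sqrt{sd}\,L .
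$$
The table in Section 1 is the case $d_0\asymp L\asymp\log p$.

## 3 Theoretical results for random designs

In three subsections we give sufficient sample sizes, matching necessary ones, and the consequences for the MR-GL.

### 3.1 Sufficient sample size

**Theorem 1.** *Let the covariates be $r$-wise independent, $r\in\{2,3,4\}$. Let $\xi>0$ and $s\ge d\vee2$. There are constants $c_0=c_0(L_0)>0$ and $C=C(L_0,\xi)$ with the following properties.*

*(i) If $n\ge CK^2(\log s)^2N_r$, then with probability at least $1-1/p$,*
$$
\kappa(\xi,S)\ge c_0\quad\text{for all $S$ with } 0<d_S\le s.
$$

*(ii) If $n\ge CK^2(\log s)^2N_r'$, then with probability at least $1-1/p$,*
$$
\|Ub\|_{2,n}\ge c_0\|b\|_2\quad\text{whenever}\quad \mathrm{pen}(b)\le(1+\xi)\sqrt s\,\|b\|_2 .
$$
*In particular, $\mathrm{RE}(\xi,S)\ge c_0$ for all $S$ with $0<d_S\le s$.*

Since $K\le\log_2(2s)$, the factor in front of $N_r$ does not grow with $p$. Both parts follow from one inequality for the capped norm
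$$
G_m(b)=\sum_g\min\big(\|b_g\|_2^2,\ m\,d_g^{-1/2}\|b_g\|_2\big).
$$

**Proposition 1.** *Let the covariates be $r$-wise independent, $s\ge2$ and $m\ge m_r(s)$. There is $C=C(L_0)$ such that, if $n\ge C(\log s)^2(s+K^2mL)$, then with probability at least $1-1/p$,*
$$
G_m(b)\le C\|Ub\|_{2,n}^2+\mathrm{pen}(b)\quad\text{for all $b$ with }\mathrm{pen}(b)\le s .
$$

The proof has a population part and an empirical part. Define
$$
H_B(f)=\mathbb E\min(f^2,B|f|).
$$
The first lemma finds a height $B$ at which a sum retains the size of its components. This is the only place where independence beyond pairs is used.

**Lemma 1.** *Let $f=\sum_jf_j(x_j)$ have bounded centered components. Let $R_1=\sum_j\|f_j\|_{L_2}$ and $0<\Gamma\le\sum_jH_B(f_j)$. Then $H_B(f)\ge\Gamma/25$ in each of the following cases:*

*(a) the covariates are pairwise independent and $B\ge R_1^2/\sqrt\Gamma$;*

*(b) they are three-wise independent and $B\ge R_1$;*

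*(c) they are four-wise independent and $B\ge\sqrt\Gamma$.*

For independent summands, inequalities of this kind are due to Johnson and Schechtman (1989). The iterated truncation used for (c) is familiar from dual proofs of Khintchine's inequality; see Haagerup and Musat (2007). The second lemma transfers level sets to the sample.

**Lemma 2.** *Let the covariates be pairwise independent and fix $\ell\ge1$. There are constants $c,C$ depending only on $L_0$ such that the following holds with probability at least $1-1/p$. For all $b\neq0$, with $R=\mathrm{pen}(b)$, and all*
$$
0<t\le L_0R,\qquad 0<\theta\le(c/\ell)\min(t,\ t^2d_0/R),
$$
*we have*
$$
P(|f_b|>t)\le C\Big\{P_n(|f_b|>t/4)+e^{-\ell}+\frac{K\ell^2\theta^2G_\theta(b)}{t^4}+\frac{LR}{n\theta}+\frac{\ell R^2}{nt^2}\Big\}. \tag{3}
$$

**Remark 1.** Theorem 1 also holds when the sample is drawn from a law $P'\ge\epsilon P$, where $P$ satisfies the assumptions. The constants then depend on $\epsilon$. Indeed, the sampling law enters only through (6) below, where we may use $P(A)\le P'(A)/\epsilon$. This covers joint densities on $[0,1]^p$ that are bounded away from zero.

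### 3.2 Necessary sample size

The lower bounds use uniform marginals and the Walsh–Paley functions $\phi_1,\phi_2,\ldots$, so that $L_0=1$. The baseline group $k=k_*$ contains $\phi_1,\ldots,\phi_{d_0}$. Group $k>k_*$ contains $\phi_{2^{k-1}+1},\ldots,\phi_{2^k}$.

**Theorem 2.** *Consider the Walsh basis and $r\in\{2,3,4\}$. There are numerical constants $c,C>0$ such that the following hold when $C\le d_0\le d\le s\le p^{1/5}$.*

*(i) If $n\le cN_r/\log s$, there are an $r$-wise independent design and a deterministic $S$ with $d_S\le s$ such that $\kappa(1,S)=0$ with probability at least $0.9$.*

*(ii) For each $\epsilon>0$ there is $c_\epsilon>0$ such that, if $n\le c_\epsilon N_r'/\log s$, there are such a design and set with $\mathrm{RE}(1,S)\le\epsilon$ with probability at least $0.9$.*

*For $r=4$, the covariates can be taken fully independent.*

Both coefficients are nonincreasing in $\xi$, so the conclusions extend to all $\xi\ge1$. Theorems 1 and 2 match within a factor of order $K^2(\log s)^3$.

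Dependence allows the active components to cancel outside a rare event. The next lemma shows that irrelevant covariates can then reproduce the signal in the sample at a small penalty. It is related to inclusions for random polytopes (Litvak et al., 2005) and to the spiky counterexample for basis pursuit of Lecué and Mendelson (2017).

**Lemma 3.** *Consider the Walsh basis with $2\le d_0\le\sqrt p$, and let $q=\lfloor\log p/(2\log d_0)\rfloor$. Suppose that at least $p/2$ covariates, called free, are iid uniform and independent of the others. Let $f_b$ depend only on the others and take values in $\{0,\pm1\}$ almost surely. Put $\mu=P(f_b\ne0)$. With probability at least $0.975-6nd_0/\sqrt p$, there is $b'$ supported on the free covariates with*
$$
Ub'=Ub,\qquad \mathrm{pen}(b')\le5+200\,n\mu/q .
$$

### 3.3 Implications for the MR-GL

Let the errors in (1) be iid $N(0,\sigma^2)$ and independent of the design. Take $2^{k_*-1}<2\log p\le2^{k_*}$ and $A_0>1$. Define
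$$
\lambda_{j,k}=\frac{\sigma(2^{k/2}+\sqrt{2\log p})}{\sqrt n},\qquad
\Lambda_S(b)=\sum_{g\in S}\lambda_g\|b_g^\top u_g\|_{2,n},
$$
and write $\Lambda$ for the sum over all groups. The MR-GL is $\hat f=f_{\hat\beta}$, where $\hat\beta$ minimizes $\|y-Ub\|_{2,n}^2/2+A_0\Lambda(b)$. For a candidate $\bar\beta$, put
$$
\Delta_S=\|f_{\bar\beta}-f^*\|_{2,n}^2+4A_0\Lambda_{S^c}(\bar\beta).
$$

**Theorem 3.** *Let $s\ge d$ and $\epsilon_p=(2\log p)^{-1/2}+2/p$. The constants below depend only on $(L_0,A_0)$.*

*(i) Suppose the covariates are $r$-wise independent and $n\ge CK^2(\log s)^2N_r$. With probability at least $1-\epsilon_p$, for all $\bar\beta$ and all $S$ with $d_S\le s$,*
$$
\|\hat f-f^*\|_{2,n}^2\le\Delta_S+C\sigma^2d_S/n .
$$

*(ii) Suppose the same with $N_r'$ in place of $N_r$. With probability at least $1-\epsilon_p$, whenever $d_S\le s$ and $\Delta_S\le\sigma^2s/n$,*
$$
\|\hat f-f_{\bar\beta}\|_{L_2}^2\le C\sigma^2s/n .
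$$

*(iii) Consider the Walsh basis. Let $r\in\{2,3\}$, $p\ge C\vee s^5$ and*
$$
Cd\log p\le n\le c\,m_r(s)L/\log d_0 .
$$
*There are an $r$-wise independent design and a fixed $b\ne0$, supported on groups of total dimension at most $s$, such that for every $a>0$ and $f^*=af_b$,*
$$
\mathbb P\big\{\|\hat f-f^*\|_{L_2}\ge\|f^*\|_{L_2}/2\big\}\ge0.9 .
$$

Part (i) is the oracle inequality in Theorem 1 of Yao and Zhang (2020), with its prediction factor replaced by a constant.

For an example, let $\log p\asymp n^{1/4}$ and $d\le n^{2/3}$, and let the signal occupy $s_0$ baseline groups. Up to logarithms, (2) allows $s_0\le n^{1/2}$. By Theorem 3, the limit is indeed $n^{1/2}$ under pairwise independence, but it is $n^{5/8}$ under three-wise independence. Under four-wise independence the guarantee extends to $n^{3/4}$, where the rate $s_0(\log p)/n$ ceases to vanish.

**Remark 2.** For $r=3$, the failure in (iii) is avoidable by another estimator. Lugosi and Mendelson (2019) estimate the mean of a vector with covariance $\Sigma$ with squared error at most $C\{\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\delta)\}/n$, with probability $1-\delta$, for $n\ge C\log(2/\delta)$.

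Let $f^*=f_\beta$ be supported on $S$ with $d_S\le s$, and put $\tau^2=\sigma^2+\|\beta\|_2^2$. The vector $y\,u_g$ has mean $\beta_g$. Three-wise independence gives $\mathbb E[y^2|x_j]\le\tau^2+f_j^{*2}$. Hence its covariance has trace at most $L_0^2d_g\tau^2$ and norm at most $\tau^2+L_0^2d\|f_j^*\|_{L_2}^2$.

Estimate each $\beta_g$ with $\delta=e^{-2L}$. Let $\tilde\beta$ be a nearest vector to these estimates among those whose support $T$ has $d_T\le s$. Its error is at most twice that of the initial estimates on $S\cup T$. Summing the bounds gives $\|\tilde\beta-\beta\|_2^2\le C\tau^2KN_4/n$ with probability at least $1-1/p$. For $\|\beta\|_2\ge\sigma$, the relative error vanishes once $n\gg KN_4$.

## 4 Appendix

We use the following elementary inequalities, where $\psi_B(z)$ denotes $z$ clipped to $[-B,B]$:
$$
|z-\psi_B(z)|\le\frac{z^2}{4B},\qquad zw\le\min(z^2,B|z|)+\frac{w^2}4\quad\text{for }|w|\le B. \tag{4}
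$$

**Proof of Lemma 1.** Discard the zero components. Let $\epsilon=\Gamma/\sum_jH_B(f_j)\le1$ and
$$
w_j=\epsilon\{\psi_B(f_j)-\mathbb E\psi_B(f_j)\},\qquad w=\sum_jw_j .
$$
Then $\mathbb Efw=\Gamma$, $\mathbb Ew^2\le\Gamma$, $|w_j|\le2B$ and $\|w_j\|_{L_2}\le\|f_j\|_{L_2}$. It suffices to find $W$ with
$$
|W|\le11B,\qquad\mathbb EW^2\le2\Gamma,\qquad\mathbb EfW\ge\Gamma/2, \tag{5}
$$
since (4) applied to $f$ and $W/11$ then gives $H_B(f)\ge\Gamma/22-\Gamma/242\ge\Gamma/25$. In cases (a) and (b) we take $W=\psi_{3B}(w)$ and prove $\mathbb E|f||w-W|\le\Gamma/2$.

(a) Put $\tau_j=B\|f_j\|_{L_2}/R_1$ and
$$
Y_j=(|w_j|-\tau_j)_+,\qquad Y_j'=(|f_j|-\tau_j)_+,\qquad Y=\sum_jY_j .
$$
By (4), both $\mathbb EY$ and $\sum_j\mathbb EY_j'$ are at most $R_1^2/(4B)\le\sqrt\Gamma/4$. Also
$$
|f|\le B+\sum_jY_j',\qquad |w-W|\le D:=(Y-2B)_+ .
$$
As $Y_j\le2B$, we have $D\le Y-Y_j$ for every $j$. Hence $BD\le YD\le\sum_jY_j(Y-Y_j)$. Pairwise independence now gives
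$$
\mathbb E|f|D\le\sum_j\mathbb E(Y_j+Y_j')\,\mathbb E(Y-Y_j)\le\Gamma/8 .
$$

(b) Three-wise independence gives
$$
\mathbb E[w^2|x_j]\le w_j^2+\Gamma\le2\epsilon^2\psi_B(f_j)^2+3\Gamma .
$$
Since $\mathbb E|f_j|\psi_B(f_j)^2\le BH_B(f_j)$, (4) yields
$$
\mathbb E|f||w-W|\le\frac1{12B}\sum_j\mathbb E|f_j|w^2\le\frac{2B\Gamma+3R_1\Gamma}{12B}\le\frac\Gamma2 .
$$

(c) Consider any sum $v=\sum_jv_j(x_j)$ of centered components with $\|v\|_{L_2}\le\tau\le M$ and $|v_j|\le M$. Four-wise independence gives
$$
\mathbb Ev^4\le3\tau^4+M^2\tau^2\le4M^2\tau^2,\qquad \mathbb E[v^2|x_j]\le2M^2 .
$$
By (4), the remainder $D=v-\psi_{4M}(v)$ satisfies $\|D\|_{L_2}\le\tau/8$ and $|\mathbb E[D|x_j]|\le M/8$. Its orthogonal projection on the centered additive functions is
$$
v'=\sum_j(\mathbb E[D|x_j]-\mathbb ED).
$$
Thus $v'$ satisfies the same hypotheses with $(\tau/4,M/4)$, and $\mathbb Efv=\mathbb Ef\psi_{4M}(v)+\mathbb Efv'$.

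Iterate from $v=w$, $\tau=\sqrt\Gamma$ and $M=2B$, and let $W$ be the sum of the clipped terms. Then $|W|\le32B/3$, $\|W\|_{L_2}\le4\sqrt\Gamma/3$ and $\mathbb EfW=\Gamma$. This proves (5). $\square$

**Proof of Lemma 2.** The statement is invariant under a common scaling of $(b,t,\theta)$. We may therefore fix $t^2=2048L_0^2\ell$. For small $c$, the assumptions give
$$
\theta\le R,\qquad 16L_0\ell\theta\le t,\qquad\theta R/d_0\le L_0^2/2 .
$$

*A prior.* Let $\nu=(\nu_g)$ range over vectors of nonnegative integers, with $|\nu|=\sum_g\nu_g$. Give $\nu$ mass proportional to $e^{-L|\nu|}$. The normalizing sum is $(1-e^{-L})^{-pK}\le2$. Given $\nu$, draw independently
$$
\beta_g\sim N\Big(0,\ \frac{\nu_g}{d_g|\nu|}I_{d_g}\Big),
$$
with $\beta_g=0$ when $\nu_g=0$. Call the joint law $\Pi$. Associate with $(\nu,\beta)$ the set
$$
A=\big\{x:\ |f_\beta(x)|>t/2,\ \ \tilde V(x)\le16L_0^2\big\},\qquad \tilde V=\sum_{g:\nu_g=1}(\beta_g^\top u_g)^2 .
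$$
For fixed $A$, the binomial formula gives $\mathbb E\exp\{nP(A)/2-nP_n(A)\}\le1$. Integrate over $\Pi$, then apply Markov's inequality and the variational formula for relative entropy. With probability at least $1-1/p$, every law $Q$ of $(\nu,\beta)$ satisfies
$$
\tfrac12\mathbb E_QP(A)\le\mathbb E_QP_n(A)+\{\mathrm{KL}(Q\|\Pi)+\log p\}/n . \tag{6}
$$

*A random approximation of $b$.* Let $\rho_g=d_g^{1/2}\|b_g\|_2/\theta$, so that $\sum_g\rho_g=R/\theta$. We choose $\nu_g$ and a center independently for each group.

- If $0<\rho_g\le1$, call $g$ light. Take $\nu_g\sim\mathrm{Bernoulli}(\rho_g)$ and center $\nu_gb_g/\rho_g$.
- If $\rho_g>1$, call $g$ heavy. Take $\nu_g=\lceil\rho_g\rceil\ge2$ and center $b_g$.
- If $\rho_g=0$, take $\nu_g=0$ and center zero.

Define $Q$ by shifting the conditional Gaussian law of the prior to these centers. Each center has norm at most $\nu_g\theta/\sqrt{d_g}$. Moreover, $\mathbb E_Q|\nu|\le2R/\theta$ and $\mathrm{Var}_Q|\nu|\le R/\theta\le R^2/\theta^2$. Hence
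$$
\mathrm{KL}(Q\|\Pi)\le\log2+L\,\mathbb E_Q|\nu|+\tfrac12\theta^2\,\mathbb E_Q|\nu|^2\le\log2+2LR/\theta+3R^2 . \tag{7}
$$

Fix $x$, and let $f_g=b_g^\top u_g(x)$. For light $g$, put $X_g=\nu_gf_g/\rho_g$, so that $|X_g|\le L_0\theta$ and $\mathbb E_QX_g=f_g$. Under $Q$,
$$
f_\beta=\sum_{\rm heavy}f_g+\sum_{\rm light}X_g+\sum_gZ_g,\qquad\tilde V=\sum_{\rm light}(X_g+Z_g)^2 .
$$
Given $\nu$, the $Z_g$ are independent centered Gaussians with total variance at most $L_0^2$.

*Large values are detected.* Let $V=\sum_{\rm light}f_g^2/\rho_g$. Both $\mathbb E_Q\tilde V$ and $\mathbb E_Q(f_\beta-f_b)^2$ are at most $V+L_0^2$. By Markov's inequality,
$$
|f_b(x)|>t,\quad V(x)\le L_0^2\quad\Longrightarrow\quad Q(x\in A)\ge1-\tfrac18-\tfrac1{256}\ge\tfrac12 . \tag{8}
$$

*Small values are rejected, whatever the size of $V$.* Let $\gamma=\pm8\ell/t$, so that $|\gamma X_g|\le1/2$. We have
$$
\gamma(X_g+Z_g)-\gamma^2(X_g+Z_g)^2\le\gamma X_g-\gamma^2X_g^2+\gamma(1-2\gamma X_g)Z_g .
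$$
Integrate first over the $Z_g$, using $|1-2\gamma X_g|\le2$. Then integrate over $\nu$, using $e^{z-z^2}\le1+z$ for $|z|\le1/2$. This gives
$$
\mathbb E_Q\exp(\gamma f_\beta-\gamma^2\tilde V)\le\exp(\gamma f_b+2\gamma^2L_0^2).
$$
Applying Markov's inequality with both signs of $\gamma$, we obtain
$$
|f_b(x)|\le t/4\quad\Longrightarrow\quad Q(x\in A)\le2e^{-|\gamma|t/4+18\gamma^2L_0^2}\le2e^{-\ell}. \tag{9}
$$

*Population control of $V$.* Under $P$, we have $\mathbb EV\le\theta R/d_0\le L_0^2/2$. Write $V=\sum_jV_j(x_j)$. Then $V_j\le L_0\theta\sum_k|f_{j,k}|$, with the sum over light groups. Pairwise independence gives
$$
\mathrm{Var}(V)\le L_0^2K\theta^2\sum_{\rm light}\|b_g\|_2^2\le L_0^2K\theta^2G_\theta(b).
$$
Thus $P(V>L_0^2)\le4K\theta^2G_\theta(b)/L_0^2$. By (6), (8) and (9),
$$
P(|f_b|>t)\le P(V>L_0^2)+4\Big\{P_n(|f_b|>t/4)+2e^{-\ell}+\frac{\mathrm{KL}(Q\|\Pi)+\log p}n\Big\}.
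$$
Inequality (3) follows from (7), $\log(2p)\le LR/\theta$ and $t^2=2048L_0^2\ell$. $\square$

**Proof of Proposition 1.** Write $f=f_b$, $R=\mathrm{pen}(b)\le s$ and $G=G_m(b)$. We may assume $G>R$. Since $G\le R^2$, this forces $R>1$. Put $B=2L_0Km$. We first show that
$$
H_B(f)\ge G/34 . \tag{10}
$$
Apply the second inequality in (4) to $f_j$ and
$$
\sum_{g=(j,k):\,b_g\ne0}\min\Big(1,\frac{m}{d_g^{1/2}\|b_g\|_2}\Big)f_g ,
$$
which is bounded by $L_0Km$. Taking expectations and summing over $j$ gives $\sum_jH_B(f_j)\ge\Gamma:=3G/4$. Also $R_1\le R/\sqrt{d_0}$. We check the cases of Lemma 1.

- For $r=4$, we have $\Gamma\le mR/d_0\le m^2\le B^2$.
- For $r=3$, we have $R_1\le m\le B$.
- For $r=2$ and $m\ge s^{3/2}/d_0$, we have $R_1^2/\sqrt\Gamma\le2R^{3/2}/d_0\le B$.

In the remaining case, $r=2$ and $m\ge s$, we have $|f|\le B$ and $H_B(f)=\|b\|_2^2\ge G$. This proves (10).

Let $\eta\in(0,1)$ be a small constant and $\ell=\lceil\log_2(s/\eta)\rceil$. Work on the event of Lemma 2. Let $t$ range over $2^{-i}L_0R$, $1\le i\le\ell$, and put $\omega_t=t^2\wedge Bt$. The smallest level is at most $L_0\eta$, so
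$$
H_B(f)\le L_0^2\eta R+4\sum_t\omega_tP(|f|>t).
$$
At level $t$, apply (3) with
$$
\theta=\frac\eta\ell\min\Big\{\frac tK\Big(1\wedge\frac tB\Big)^{1/2},\ \frac{t^2d_0}R\Big\}.
$$
The first two terms of (3) contribute
$$
\sum_t\omega_tP_n(|f|>t/4)\le22\|Ub\|_{2,n}^2,\qquad\sum_t\omega_te^{-\ell}\le L_0^2\eta R .
$$
For the third term, $G_\theta(b)\le(1+\theta/m)G$ and $\theta/m\le2L_0t/(\ell B)$. Therefore
$$
\sum_t\omega_t\frac{K\ell^2\theta^2G_\theta(b)}{t^4}\le\eta^2G\sum_t\Big\{\min\Big(\frac tB,\frac Bt\Big)+\frac{2L_0}\ell\Big\}\le(4+2L_0)\eta^2G .
$$
Since $R/d_0\le m$, the last two terms contribute at most
$$
\frac{\ell^2LR}{\eta n}\Big(KB+\frac R{d_0}\Big)+\frac{\ell^2R^2}n\le\frac{C\ell^2(s+K^2mL)R}{\eta n}.
$$
Combining these bounds with (10) and $R<G$ gives
$$
G\le C\|Ub\|_{2,n}^2+CG\Big\{\eta+\frac{\ell^2(s+K^2mL)}{\eta n}\Big\},
$$
where $C$ depends only on $L_0$. Choose $\eta$ small, and then the constant in the sample size large. The last term is then at most $G/2$. $\square$

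**Proof of Theorem 1.** We use $m_r(as)\le a^{3/2}m_r(s)$ for $a\ge1$. Let $C_1$ be the constant in Proposition 1 and $c_0=(2C_1)^{-1/2}$.

(i) Put $\vartheta=4(1+\xi)$. Apply the proposition with $s'=\vartheta^2s/4$ and $m=m_r(s')+\vartheta d$. Scale a vector $b$ in the cone so that $\mathrm{pen}_S(b)=\vartheta d_S$. Then $\mathrm{pen}(b)\le\vartheta^2d_S/4\le s'$, whereas
$$
G_m(b)\ge\sum_{g\in S}\Big(\vartheta d_g^{1/2}\|b_g\|_2-\frac{\vartheta^2d_g}4\Big)=\frac34\vartheta^2d_S .
$$
Hence $C_1\|Ub\|_{2,n}^2\ge\vartheta^2d_S/2=\mathrm{pen}_S^2(b)/(2d_S)$.

(ii) Put $s_1=(1+\xi)^2s$. Apply the proposition with $s'=2s_1$ and $m=m_r(s')+2\sqrt{s_1d}$. Scale $b$ so that $\|b\|_2=2\sqrt{s_1}$. Then $G_m(b)=\|b\|_2^2$ and $\mathrm{pen}(b)\le s'=\|b\|_2^2/2$, which gives the first claim. The second follows from $\mathrm{pen}_S(b)\le\sqrt s\,\|b\|_2$. $\square$

For the lower bounds, let
$$
\chi_\delta=1_{[0,\delta/2)}-1_{[\delta/2,\delta)},\qquad \delta\in\{1,\tfrac12,\tfrac14,\ldots\}.
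$$
The functions $\phi_1,\ldots,\phi_{2^l-1}$ span the centered step functions on dyadic intervals of length $2^{-l}$. Also $\phi_{2^l+i}=\phi_{2^l}\phi_i$ for $1\le i<2^l$. Consequently, for $\delta\ge2/d_g$, a baseline group spans $\chi_\delta$ and a group with $k>k_*$ spans $\phi_{2^{k-1}}\chi_\delta$. Either function has values in $\{0,\pm1\}$, support of measure $\delta$, and penalty $\sqrt{d_g\delta}$.

**Proof of Lemma 3.** By Markov's inequality, $v=Ub$ has at most $40n\mu$ nonzero entries with probability at least $0.975$. Condition on such a $v$. If $v=0$, take $b'=0$. Otherwise partition its support into $M\le1+40n\mu/q$ sets $I_1,\ldots,I_M$ of size at most $q$.

For each of the $p'\ge p/2$ free covariates, let $X_j\in\mathbb R^n$ list the sample values of $\chi_{2/d_0}(x_j)$. Its entries are independent and take each of the values $\pm1$ with probability $1/d_0$. Define
$$
Z_j=\frac1M\sum_{l=1}^Md_0^{|I_l|}\,1\{X_j=v\text{ on }I_l\}.
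$$
Then $0\le Z_j\le\sqrt p$, $\mathbb EZ_j=1$ and $\mathbb EZ_jX_j=v/M$. Put
$$
\bar Z=\frac1{p'}\sum_jZ_j,\qquad e=\frac vM-\frac1{p'}\sum_jZ_jX_j,\qquad\hat\Sigma=\frac1{p'}\sum_jX_jX_j^\top .
$$
Independence over $j$ gives
$$
\mathrm{Var}(\bar Z)\le\frac2{\sqrt p},\qquad \mathbb E\|e\|_2^2\le\frac{2n}{\sqrt p},\qquad \mathbb E\Big\|\hat\Sigma-\frac2{d_0}I\Big\|_F^2\le\frac{2n^2}p .
$$
Outside an event of probability at most $6nd_0/\sqrt p$, we therefore have $\bar Z\le2$, $\|e\|_2^2\le1/d_0$ and $\hat\Sigma\succeq I/d_0$. In that case
$$
v=\frac M{p'}\sum_j\big(Z_j+X_j^\top\hat\Sigma^{-1}e\big)X_j .
$$
By Cauchy–Schwarz, the absolute coefficients sum to at most $M\{\bar Z+(e^\top\hat\Sigma^{-1}e)^{1/2}\}\le3M$. Each $X_j$ has penalty $\sqrt2$, so the total penalty is at most $5M$. $\square$

**Proof of Theorem 2.** It suffices to treat each term of $N_r$ and $N_r'$ separately. Covariates not mentioned in a construction are free.

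Since $n\le4sL$ and $p\ge s^5$ is large, Lemma 3 applies with probability at least $0.95$, and $q\ge L/(8\log d_0)$. For any $\xi>0$, it gives $\mathrm{pen}(b')\le\xi\,\mathrm{pen}(b)$ provided
$$
\mathrm{pen}(b)\ge\frac{10}\xi,\qquad n\le\frac{\xi q}{400}\cdot\frac{\mathrm{pen}(b)}\mu . \tag{11}
$$
The vector $b-b'$ then shows that $\kappa(\xi,S)=\mathrm{RE}(\xi,S)=0$ for the support $S$ of $b$.

Let $J$ be the smallest power of two with $J\ge2\vee(100/\xi^2)$, and assume $d_0\ge J$. The present theorem uses $\xi=1$. Let $s_0$ be the largest power of two not exceeding $s/d_0$.

*The term $s$.* Take independent covariates and $s_0$ baseline groups. These have at least $s/2$ columns, which are linearly dependent if $n<s/2$.

*The term $dL$.* Take independent covariates and one group $g$ with $k=k^*$. Use its three-valued function with $\delta=J/d_g$. Then $\mathrm{pen}(b)=\sqrt J$ and $\mathrm{pen}(b)/\mu\ge d/(2\sqrt J)$, so (11) applies.

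If $s_0=1$, then $m_r(s)\le s\le2d$ and the last case also covers $m_r(s)L$. For the next three cases, assume $s_0\ge2$.

*The term $m_4(s)L$.* Take independent covariates. For $T\subset\{1,\ldots,p\}$ of size $s_0$, let $S_T$ consist of its baseline groups. The sample vector of $\sum_{j\in T}\chi_1(x_j)$ has at most $(s_0+1)^n$ possible values. If $T$ shares its value with some $T'\ne T$, the difference of the two sums shows that $\kappa(1,S_T)=0$. By exchangeability,
$$
\mathbb P\{\kappa(1,S_T)>0\}\le(s_0+1)^n\Big/\binom p{s_0}.
$$
This is below $0.1$ when $n\le0.4\,s_0\log p/\log s$.

*The term $m_3(s)L$.* Draw $s_0$ signs as follows. With probability $1/s_0$, they all equal one fair sign. Otherwise they are uniform among the sign vectors with sum zero. Odd moments vanish by symmetry, and the correlation of any two signs is
$$
\frac1{s_0}-\frac{1-1/s_0}{s_0-1}=0 .
$$
Hence the signs are three-wise independent. Given the signs, draw $x_1,\ldots,x_{s_0}$ independently and uniformly on the corresponding halves of $[0,1)$.

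The function $f_b=s_0^{-1}\sum_{j\le s_0}\chi_1(x_j)$ takes values in $\{0,\pm1\}$, with $\mu=1/s_0$ and $\mathrm{pen}(b)=\sqrt{d_0}$. Thus $\mathrm{pen}(b)/\mu\ge m_3(s)/2$, and (11) applies.

*The term $m_2(s)L$.* Divide $[0,1)$ into $s_0$ equal cells. With probability $1/s_0$, assign $x_1,\ldots,x_{s_0}$ to one uniformly chosen cell. Otherwise assign them to distinct cells by a uniform permutation. Draw the positions within cells independently and uniformly. For any two covariates, each ordered pair of cells has probability $s_0^{-2}$. The covariates are therefore pairwise independent and uniform.

Let $\delta=\max(2/s_0,J/d_0)$ and $f_b=s_0^{-1}\sum_{j\le s_0}\chi_\delta(x_j)$. This function vanishes in the permutation case and takes values in $\{0,\pm1\}$ otherwise. We have $\mu=\delta/s_0$ and $\mathrm{pen}(b)=\sqrt{d_0\delta}\ge\sqrt J$. Hence
$$
\mathrm{pen}(b)/\mu=s_0\sqrt{d_0/\delta}\ge m_2(s)/(4\sqrt J),
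$$
and (11) applies. This completes (i).

*The term $\sqrt{sd}\,L$.* Each preceding construction also gives $\mathrm{RE}(1,S)=0$. If $s\le C_\epsilon d$, the term $dL$ is comparable to $\sqrt{sd}\,L$, and we are done.

Otherwise take independent covariates. Let $f_b$ be the three-valued function of $g=(1,k^*)$ with $\delta=2/d_g$, and obtain $b'$ from Lemma 3. With $s_1=\lfloor s/(2d_0)\rfloor$, define
$$
f_{b''}=\frac\epsilon5\sqrt{\frac\delta{s_1}}\sum_{j=2}^{s_1+1}\chi_1(x_j).
$$
The support $S$ of $b+b''$ has $d_S\le s$, and $\mathrm{pen}(b'')\ge\epsilon\sqrt{\delta s}/10$. This exceeds $5+200n\delta/q$ when $C_\epsilon$ is large and $n\le c_\epsilon q\sqrt{sd}$.

Then $b+b''-b'$ lies in the cone with $\xi=1$ and has norm at least $\sqrt\delta$. Its sample vector is $Ub''$. By Markov's inequality, $\|Ub''\|_{2,n}\le\epsilon\sqrt\delta$ with probability at least $0.96$. This proves (ii). $\square$

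**Proof of Theorem 3.** We use two facts from Yao and Zhang (2020).

First, by their Theorem 1(ii), with probability at least $1-(2\log p)^{-1/2}$ the projection of the noise on the columns of each group $g$ has empirical norm at most $\lambda_g$. On this event, the optimality condition for $\hat\beta$ gives their basic inequality. For every $\bar\beta$ and $S$, with $h=\hat\beta-\bar\beta$,
$$
\|Uh\|_{2,n}^2+\|\hat f-f^*\|_{2,n}^2+2(A_0-1)\Lambda_{S^c}(h)\le\Delta_S+2(A_0+1)\Lambda_S(h). \tag{12}
$$

Second, by their Lemma 1, all empirical group Gram matrices have eigenvalues in $[1/2,3/2]$ except with probability at most $2pd\exp\{-n/(10L_0^2d)\}$. This is at most $1/p$ in each part of the theorem. Since $1\le\lambda_g/(\sigma\sqrt{d_g/n})\le1+\sqrt2$, we obtain for all $T$ and $b$
$$
\tfrac23\,\mathrm{pen}_T(b)\le\sqrt n\,\Lambda_T(b)/\sigma\le3\,\mathrm{pen}_T(b). \tag{13}
$$

(i) If $(A_0+1)\Lambda_S(h)\le(A_0-1)\Lambda_{S^c}(h)$, the claim follows from (12). Otherwise (13) puts $h$ in the cone with $\xi=5(A_0+1)/(A_0-1)$. Theorem 1(i) then gives
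$$
2(A_0+1)\Lambda_S(h)\le C\sigma\sqrt{d_S/n}\,\|Uh\|_{2,n}\le\|Uh\|_{2,n}^2+C\sigma^2d_S/n .
$$
Substitution in (12) proves the claim.

(ii) We may assume $\|h\|_2\ge\sigma\sqrt{s/n}$. Then (12) and (13) give
$$
\|Uh\|_{2,n}^2+2(A_0-1)\Lambda(h)\le13A_0\sigma\sqrt{s/n}\,\|h\|_2 .
$$
It follows that $\mathrm{pen}(h)\le10A_0(A_0-1)^{-1}\sqrt s\,\|h\|_2$. Theorem 1(ii) now yields $c_0^2\|h\|_2\le13A_0\sigma\sqrt{s/n}$.

(iii) The stated range of $n$ forces $s_0\ge2$, and $d_0\ge2\log p$ is large. Take the construction for $m_r(s)L$ in the preceding proof, with a small $\xi=\xi(A_0)$. With probability at least $0.95$, we have $Ub'=Ub$ and $\mathrm{pen}(b')\le\xi\,\mathrm{pen}(b)$.

Apply (12) with $S=\emptyset$ and $\bar\beta=ab'$. Together with (13), it gives
$$
\mathrm{pen}(\hat\beta)\le\frac92\Big(1+\frac{2A_0}{A_0-1}\Big)\mathrm{pen}(ab')\le\frac12\mathrm{pen}(ab).
$$
The vector $b$ has $s_0$ nonzero baseline groups of equal norm. Hence
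$$
\sqrt{s_0d_0}\,\|\hat\beta-ab\|_2\ge\mathrm{pen}(ab)-\mathrm{pen}(\hat\beta)\ge\tfrac12\sqrt{s_0d_0}\,\|ab\|_2 .
$$
For large $p$, the events used have joint probability at least $0.9$. $\square$

## References

Bourgain, J. (2014). An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116.

Brugiapaglia, S., Dirksen, S., Jung, H. C. and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* 53.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Haagerup, U. and Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.* 250.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *Proc. SODA*.

Huang, J. and Zhang, T. (2010). The benefit of group sparsity. *Ann. Statist.* 38.

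Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Johnson, W. B. and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* 17.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. *Adv. Neural Inf. Process. Syst.* 15.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.

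Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* 37.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Rao, N., Recht, B. and Nowak, R. (2011). Tight measurement bounds for exact recovery of structured sparse signals. arXiv:1106.4355.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* 26.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

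Suzuki, T. and Sugiyama, M. (2013). Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann. Statist.* 41.

Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47. The condition quoted is from Proposition 1 of arXiv:1704.07229.

Yao, Y. and Zhang, C.-H. (2020). Adaptive estimation in high-dimensional additive models with multi-resolution group Lasso. arXiv:2011.06765.
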